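# The Exact Worst-Case Rate of a Broyden Trust Region Method under the Dennis–Moré Condition

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Zeng and Fu solve nonlinear equations by a Broyden trust region method that tries the radii $1,c,c^2,\dots$ at each iteration until the reduction ratio reaches $\rho$. They state that a convergent run is superlinear if the matrices are bounded, the model gradients are accurate to the order of the step, and the Dennis–Moré condition holds. We find the best rate that these hypotheses guarantee when the subproblems are solved exactly and the Jacobian at the root is nonsingular, with condition number $\kappa$. If $\kappa^2(c^{-2}-1)\le 1-\rho$, the convergence is Q-superlinear. Otherwise their statement fails in every dimension $n\ge2$, and the largest possible R-linear factor is a positive number given by an explicit devil's staircase. This factor is attained on arbitrarily small smooth perturbations of a linear map. For their parameters $c=1/2$ and $\rho=10^{-4}$, it equals $1/4$ whenever $\kappa\le1.5$.**

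*Index Terms*—**Broyden update, trust region, Dennis–Moré condition, worst-case rate, devil's staircase.**

## I. Introduction

We are concerned with the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a continuous Jacobian $J(x)$. Vectors carry the Euclidean norm and matrices the spectral norm. For iterates $x_k$, write $F_k=F(x_k)$, $J_k=J(x_k)$, $d_k=x_{k+1}-x_k$ and $y_k=F_{k+1}-F_k$.

Broyden's method approximates $J_k$ by matrices satisfying

$$B_{k+1}=B_k+\frac{(y_k-B_kd_k)d_k^T}{d_k^Td_k}. \tag{1.2}$$

With the full steps $d_k=-B_k^{-1}F_k$, it is locally superlinearly convergent at a root $x^*$ where the Jacobian is nonsingular and Lipschitz [2]. For full steps, superlinear convergence is characterized by the condition of Dennis and Moré [4],

$$\|(B_k-J(x^*))d_k\|=o(\|d_k\|). \tag{1.3}$$

Griewank [5] and Li and Fukushima [6] retain the fast rate under derivative-free line searches. Moré and Trangenstein [9] prove R-superlinear convergence of Powell's hybrid method when the steps are uniformly linearly independent. For trust region minimization, Powell [10] obtains superlinear convergence from a condition like (1.3) on all trial steps.

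Zeng and Fu [14], modifying a method of Yuan et al. [13], compute trial steps from

$$\min\ \tfrac12\|F_k+B_kd\|^2\quad\text{such that}\quad\|d\|\le c^p, \tag{1.4}$$

where $0<c<1$. Each iteration restarts from $p=0$ and increases $p$ until the reduction ratio is at least $\rho$. Their Lemma 3.4 states that full steps are eventually taken, and their Theorem 3.2 deduces superlinear convergence from (1.3). Neither statement assumes that the inverses $B_k^{-1}$ are bounded.

Our aim is to find the exact rate that their hypotheses imply. Let $J(x^*)$ be nonsingular with condition number $\kappa$, and define

$$\theta=\frac{1}{c\sqrt{1+(1-\rho)/\kappa^2}},\qquad H(\alpha)=\sum_{i=0}^\infty c^{\lfloor i\alpha\rfloor},\qquad \alpha_*=\inf\{\alpha>0: H(\alpha)<\theta\}. \tag{1.5}$$

For exactly solved subproblems, and under Assumption 3.1 below, we prove the following.

- If $\theta\le1$, the convergence is Q-superlinear (Theorem 3.1).
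- If $\theta>1$, then $\limsup_k\|x_k-x^*\|^{1/k}\le c^{\alpha_*}$, where $0<\alpha_*<\infty$ (Theorem 3.2).
- For every $n\ge2$ and every prescribed $J(x^*)$ with $\theta>1$, equality holds for a run that meets all the hypotheses of [14] (Theorem 3.3).

Since $\theta>1$ whenever $c\le1/\sqrt2$, halving the radius never guarantees superlinear convergence under these hypotheses when $n\ge2$.

The mechanism can be seen informally for $F(x)=x$ in the plane, with $x_k$ near $(t,0)$ and $B_k$ near $\mathrm{diag}(1,0)$. Any radius in excess of $t$ can be spent along the almost null direction of $B_k$, and the step is then rejected if the radius exceeds $t\sqrt{2-\rho}$. If no power of $c$ lies in $[t,t\sqrt{2-\rho}]$, the method subtracts from $t$ the largest power of $c$ below it. It thus computes the greedy expansion [11] of $t$ in base $1/c$. For $c=1/2$ and $t=\frac14+\frac1{16}+\cdots$, the interval is missed at every iteration. We must show that nonsingular Broyden matrices can sustain this behavior, and that nothing slower occurs in any dimension.

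The closest threshold result known to us is due to Rieussec and Bastin [12]. They show that a radius tied to a criticality measure stays active if a parameter is too small. There the rule itself keeps the radius small, whereas (1.4) offers radius one at every iteration. The series $H$ is classical [1], and the link between extremal digit sequences and a devil's staircase appears in Bullett and Sentenac [3]. We borrow the idea of prescribing a quasi-Newton run and then interpolating a function through it from Mascarenhas [8] and Liu, Li and Wen [7]. The BFGS example in [7] has Q-order one but still converges superlinearly.

## II. The quasi-Newton method

This section recalls the method of [14], with stopping tolerance zero. The actual and predicted reductions are

$$Ared_k(d)=\tfrac12\|F_k\|^2-\tfrac12\|F(x_k+d)\|^2,\qquad Pred_k(d)=\tfrac12\|F_k\|^2-\tfrac12\|F_k+B_kd\|^2 .$$

The test $Ared_k(d)\ge\rho\,Pred_k(d)$ can be written as

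$$\|F(x_k+d)\|^2\le(1-\rho)\|F_k\|^2+\rho\|F_k+B_kd\|^2. \tag{2.1}$$

**Algorithm 1**

**Step 0** Given $\rho,c\in(0,1)$, $x_0$ and $B_0$, let $k=0$.

**Step 1** Stop if $F_k=0$. Otherwise let $p=0$.

**Step 2** Let $d_k^p$ be the exact solution of (1.4).

**Step 3** If $d_k^p$ violates (2.1), increase $p$ by one and return to Step 2. Otherwise let $p_k=p$, $d_k=d_k^p$ and $x_{k+1}=x_k+d_k$.

**Step 4** Compute $B_{k+1}$ from (1.2), increase $k$ by one and return to Step 1.

Every solution $d$ of (1.4) satisfies

$$B_k^T(F_k+B_kd)=-\lambda d \tag{2.2}$$

for some $\lambda\ge0$, with $\lambda=0$ if $\|d\|<c^p$. In particular, if $B_k$ is nonsingular and $F_k+B_kd\ne0$, then $\|d\|=c^p$.

The algorithm is invariant under translations of $x$, orthogonal changes of coordinates in the domain and range, and a common scaling of $F$ and $B_0$. In the proofs we may therefore assume

$$x^*=0,\qquad A:=J(0)\ \text{is diagonal, with smallest diagonal entry }1\text{ and largest }\kappa. \tag{2.3}$$

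The function $H$ is strictly decreasing, with limits $\infty$ at $0$ and $1$ at $\infty$. Hence, for $\theta>1$, we have $0<\alpha_*<\infty$ and

$$H(\alpha)>\theta\ \text{ for }\alpha<\alpha_*,\qquad H(\alpha)<\theta\ \text{ for }\alpha>\alpha_*. \tag{2.4}$$

## III. Convergence analysis

We first prove the two upper bounds and then construct a run that shows both are sharp.

### A. Superlinear convergence

**Assumption 3.1** (1) The run is infinite, $x_k\to x^*$, $F(x^*)=0$, and $J(x^*)$ is nonsingular.

(2) Each $B_k$ is nonsingular, and $\|B_k\|\le M$ for a constant $M$.

(3) $\|(J_k-B_k)^TF_k\|=O(\|d_k\|)$.

(4) The Dennis–Moré condition (1.3) holds.

These conditions come from [14], where the nonsingularity of $J(x^*)$ is used implicitly. That paper also assumes a bounded level set, twice differentiability, a Lipschitz Jacobian and $\inf_k\|B_k\|>0$. Our upper bounds do not need these further conditions, and our example satisfies them.

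**Lemma 3.1** Let Assumption 3.1 and (2.3) hold. There are $\delta>0$ and $\beta\in(0,1)$ such that, for large $k$,

$$\|d_k\|\ge\delta\|x_k\|,\qquad\|F_{k+1}\|\le\beta\|F_k\|. \tag{3.1}$$

Moreover, $B_{k+1}-B_k\to0$ and $(B_k-A)x_k=o(\|x_k\|)$.

**Proof** Note that $F_k=Ax_k+o(\|x_k\|)$. Suppose that $\|d_k\|/\|F_k\|\to0$ along a subsequence. For large $k$ in it, $F_k+B_kd_k\ne0$, so $\|d_k\|=c^{p_k}$ and $p_k\ge1$. The step $\tilde d=d_k^{p_k-1}$ was rejected, and $\|\tilde d\|\le\|d_k\|/c$.

Assumption 3.1(3) gives $\|B_k^TF_k\|\ge\frac12\|F_k\|$. Comparing $\tilde d$ with the step of length $\|d_k\|$ along $-B_k^TF_k$, we get $Pred_k(\tilde d)\ge\frac14\|F_k\|\|d_k\|$. On the other hand,

$$Pred_k(\tilde d)-Ared_k(\tilde d)=F_k^T(J_k-B_k)\tilde d+o(\|F_k\|\|d_k\|)+O(\|d_k\|^2)=o(\|F_k\|\|d_k\|).$$

So the reduction ratio tends to one, which contradicts the rejection. This proves the first inequality in (3.1).

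By (2.2) and (1.3), $2Pred_k(d_k)=\|B_kd_k\|^2+2\lambda\|d_k\|^2\ge\frac14\|d_k\|^2$ for large $k$. The acceptance test now gives the second inequality.

Since $y_k=Ad_k+o(\|d_k\|)$, (1.2) and (1.3) imply $B_{k+1}-B_k\to0$. By (3.1), there is a constant $C$ such that $\|x_{k+j}\|$ and $\|d_{k+j}\|$ are at most $C\beta^j\|x_k\|$ for large $k$ and all $j\ge0$. As $x_k=-\sum_{j\ge0} d_{k+j}$,

$$\frac{\|(B_k-A)x_k\|}{\|x_k\|}\le C\sum_{j=0}^\infty\beta^j\,\frac{\|(B_k-A)d_{k+j}\|}{\|d_{k+j}\|}.$$

The quotients on the right are uniformly bounded and tend to zero for each fixed $j$. Dominated convergence completes the proof. ∎

We call $(z,s)$ a *limit step* for a possibly singular matrix $B$ if the following hold.

(a) $Bz=Az$, $Bs=As$, $s\ne0$ and $z+s\ne0$.

(b) The vector $s$ minimizes $\|B(z+\cdot)\|$ on the ball of radius $\|s\|$ about the origin.

(c) Some minimizer $\tilde s$ on the ball of radius $\|s\|/c$ satisfies

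$$\|A(z+\tilde s)\|^2\ge(1-\rho)\|Az\|^2+\rho\|B(z+\tilde s)\|^2. \tag{3.2}$$

Since $B(z+s)=A(z+s)\ne0$, the optimality condition for (b) reads

$$B^TB(z+s)=-\lambda s\quad\text{with }\lambda>0. \tag{3.3}$$

**Lemma 3.2** Let Assumption 3.1 and (2.3) hold. Suppose that, along a subsequence and for some $\omega_k>0$,

$$B_k\to B,\qquad x_k/\omega_k\to z\ne0,\qquad x_{k+1}/\omega_k\to z+s\ne0.$$

Then $\|d_k\|=c^{p_k}$ for large $k$ in the subsequence, and $(z,s)$ is a limit step for $B$.

**Proof** Lemma 3.1 and (1.3) give (a). Since $(F_k+B_kd_k)/\omega_k\to A(z+s)\ne0$, we have $\|d_k\|=c^{p_k}$ and $p_k\ge1$ for large $k$. On a further subsequence, $d_k^{p_k-1}/\omega_k$ converges to some $\tilde s$. The rescaled models converge locally uniformly and the rescaled radii have positive limits, so $s$ and $\tilde s$ are the required minimizers. The failure of (2.1) at $d_k^{p_k-1}$ gives (3.2) in the limit. ∎

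**Lemma 3.3** Let $A$ be as in (2.3). If $\theta\le1$, no matrix has a limit step.

**Proof** Suppose that $(z,s)$ is a limit step for $B$, scaled so that $\|s\|=1$. Put $w=z+s$ and $h=\tilde s-s=\tau s+h_\perp$, where $h_\perp\perp s$.

From $\|B(w+h)\|\le\|Bw\|$ and (3.3) we get $\|Bh\|^2\le2\lambda\tau$, so $\tau\ge0$. Since $\theta\le1$,

$$\|h\|^2+2\tau=\|\tilde s\|^2-1\le c^{-2}-1\le(1-\rho)/\kappa^2. \tag{3.4}$$

In particular, $\tau\le1/2$ and $\|h_\perp\|\le1/\kappa$.

Let $\mu\ge0$ be the multiplier of $\tilde s$, and let $W=B^TB+\mu I$. Subtracting the two optimality conditions gives $Wh=(\lambda-\mu)s$. If $\mu>\lambda$, then $h^TWh\le0$. As $W$ is positive semidefinite, this would force $Wh=0$, a contradiction. Thus $\mu\le\lambda$.

Since $\|Bs\|\le\kappa$, the Cauchy–Schwarz inequality for $W$ yields

$$(\lambda-\mu)^2=(s^TWh)^2\le(\kappa^2+\mu)(\lambda-\mu)\tau,$$

so $\lambda\le\kappa^2\tau+(1+\tau)\mu$. Also,

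$$0=h_\perp^TWh\ge\|Bh_\perp\|^2-\kappa\tau\|Bh_\perp\|+\mu\|h_\perp\|^2,$$

so $\mu\|h_\perp\|^2\le\kappa^2\tau^2/4$. Together these estimates give

$$\lambda\|h_\perp\|\le\kappa\tau+\tfrac34\kappa\tau\sqrt\mu\le\kappa\tau(2+\lambda). \tag{3.5}$$

Next let $G=A^TA$ and $g=(G-B^TB)w=Gw+\lambda s$. By (a), $g\perp s$. By (3.3), $\|Aw\|^2\le\lambda\|w\|$. The matrix $(G-I)(\kappa^2I-G)$ is positive semidefinite, so

$$\|g\|^2+\lambda^2=\|Gw\|^2\le(1+\kappa^2)\lambda\|w\|-\kappa^2\|w\|^2\le\frac{(1+\kappa^2)^2}{4\kappa^2}\lambda^2.$$

Hence $\|g\|\le\kappa\lambda/2$. Using (3.5) and then (3.4), we obtain

$$\begin{aligned}\|A(w+h)\|^2-\|B(w+h)\|^2&=2g^Th_\perp+\|Ah\|^2-\|Bh\|^2\\&\le\kappa^2\left[\tau(2+\lambda)+\|h\|^2\right]\le(1-\rho)(1+\lambda/2).\end{aligned}$$

By (3.2), however, the left side is at least

$$(1-\rho)\left(\|Bz\|^2-\|Bw\|^2\right)=(1-\rho)\left(\|As\|^2+2\lambda\right)\ge(1-\rho)(1+2\lambda).$$

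This is impossible because $\lambda>0$. ∎

**Theorem 3.1** Let Assumption 3.1 hold and $\theta\le1$. Then $\|x_{k+1}-x^*\|=o(\|x_k-x^*\|)$.

**Proof** By (3.1), the ratios $\|x_{k+1}\|/\|x_k\|$ are bounded. If they do not tend to zero, Lemma 3.2 applies on a subsequence with $\omega_k=\|x_k\|$. This contradicts Lemma 3.3. ∎

**Remark** If the inverses $B_k^{-1}$ are also bounded, the conclusion holds for every $\theta$. Indeed, Lemma 3.1 then gives $B_k^{-1}F_k=x_k+o(\|x_k\|)$, so the full step is eventually accepted at $p=0$.

### B. The linear rate

**Theorem 3.2** Let Assumption 3.1 hold and $\theta>1$. Then

$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le c^{\alpha_*}.$$

**Proof** Suppose otherwise. Then the upper limit exceeds $c^\alpha$ for some $0<\alpha<\alpha_*$.

For each $N\ge1$ there is $k_N\ge N$ such that

$$\|x_{k_N+j}\|\ge c^{\alpha j}\|x_{k_N}\|\qquad(0\le j\le N).$$

If there were none, we could advance from index $N$ in jumps of lengths $j\le N$, each reducing the norm by at least the factor $c^{\alpha j}$. Since $\|x_{k+1}\|=O(\|x_k\|)$, this would give $\|x_k\|=O(c^{\alpha k})$.

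By Lemma 3.1 and a diagonal argument, there is a subsequence of $N$ along which

$$B_{k_N+j}\to B,\qquad x_{k_N+j}/\|d_{k_N}\|\to z_j\qquad(j\ge0),$$

with $B$ independent of $j$. Put $s_j=z_{j+1}-z_j$. Then $z_j\to0$ geometrically, and

$$\|s_j\|\ge\delta\|z_j\|\ge\delta c^{\alpha j}\|z_0\|>0. \tag{3.6}$$

By Lemma 3.2, each $(z_j,s_j)$ is a limit step for $B$, and $\|s_j\|=c^{m_j}$ for an integer $m_j$.

We show next that these steps align. Let $S=B^TB$. By (3.3), $Sz_{j+1}=-\lambda_js_j$ with $\lambda_j>0$, that is,

$$z_{j+1}=\lambda_j(S+\lambda_jI)^{-1}z_j.$$

Hence $\|z_{j+1}\|\le\|z_j\|$ and $\lambda_j\le M^2/\delta$. Each $s_j$ lies in the range of $S$, and so does $z_0=-\sum_js_j$.

Let $\nu>0$ be the smallest eigenvalue of $S$ for which $z_0$ has a nonzero component, and let $u$ be that component, normalized. Relative to it, a component with eigenvalue $\nu'>\nu$ is multiplied at step $j$ by $(\nu+\lambda_j)/(\nu'+\lambda_j)$. This factor is bounded away from one. Therefore $z_j/\|z_j\|\to u$, $s_j/\|s_j\|\to-u$ and $Bu=Au$. It follows that

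$$\|z_j\|\ge u^Tz_j=(1-o(1))\sum_{i\ge0}\|s_{j+i}\|. \tag{3.7}$$

Fix $\alpha'\in(\alpha,\alpha_*)$. By (3.6), $m_j-\alpha'j\to-\infty$. So there are infinitely many $j$ at which this sequence is at least as large as all its later terms. For such $j$, integrality gives $m_{j+i}-m_j\le\lfloor i\alpha'\rfloor$ for every $i\ge0$. By (3.7),

$$\|z_j\|/\|s_j\|\ge(1-o(1))H(\alpha'),$$

where $H(\alpha')>\theta$ by (2.4). Along a subsequence of these indices, $\|s_j\|/(c\|z_j\|)$ therefore tends to a number $R>0$ with

$$R^2<(c\theta)^{-2}=1+(1-\rho)/\kappa^2. \tag{3.8}$$

Divide property (c) by the scale $\|z_j\|$ and pass to a further subsequence. We obtain a minimizer $\tilde s$ of $\|B(u+\cdot)\|$ on the ball of radius $R$ that satisfies (3.2) with $z=u$.

If $R\le1$, the bound $\|B(u+s)\|^2\ge\nu(1+u^Ts)^2$ shows that $\tilde s=-Ru$. Then (3.2) says $(1-R)^2\ge1$, which is false.

If $R>1$, then $v=u+\tilde s$ lies in the null space of $B$ and is orthogonal to $u$. Thus $\|v\|^2\le R^2-1$, and (3.2) gives

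$$\kappa^2(R^2-1)\ge\|Av\|^2\ge1-\rho.$$

This contradicts (3.8). ∎

### C. A run that attains the bound

Let $\theta>1$. We construct in turn the step lengths, the residuals, the matrices and the function. The notation $O(t^\infty)$ means $O(t^m)$ for every $m$, and $e_1$ is the first coordinate vector.

**Lemma 3.4** There are lengths $\Delta_k=c^{p_k}$, with nonnegative integers $p_k$ and finite tails $t_k=\sum_{j\ge k}\Delta_j$, and an infinite set $E$ of indices at mutual distance at least four, such that:

(1) $t_k/\Delta_k\le\theta-t_k$ for all $k$;

(2) $t_{k+1}\le e^{-1/t_k}$ for $k\in E$, and $\Delta_{k+1}/\Delta_k$ is bounded away from zero for $k\notin E$;

(3) $\limsup_kt_k^{1/k}\ge c^{\alpha_*}$.

**Proof** For $m\ge1$, put $\alpha_m=\alpha_*+1/m$ and $\gamma_m=(\theta-H(\alpha_m))/2>0$. Concatenate the blocks

$$c^{P_m+\lfloor i\alpha_m\rfloor},\qquad0\le i\le mP_m+3,$$

and let $E$ consist of their last indices. Let $\ell_m$ be the last length in block $m$. The sum of that block is at most $\sigma_m=H(\alpha_m)c^{P_m}$.

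Choose the positive integers $P_m$ successively so large that $2\sigma_m\le\gamma_m$ and, for $m\ge2$,

$$2\sigma_m\le\min\{\sigma_{m-1},\ \gamma_{m-1}\ell_{m-1},\ e^{-1/\ell_{m-1}}\}.$$

The blocks from $m$ onward then have total sum at most $2\sigma_m$. This gives the first part of (2). The second part holds because $\alpha_m\le\alpha_1$.

Let $k$ lie in block $m$. Then $t_k\le\gamma_m$. Since $\lfloor(i+j)\alpha_m\rfloor\ge\lfloor i\alpha_m\rfloor+\lfloor j\alpha_m\rfloor$, we also have $t_k/\Delta_k\le H(\alpha_m)+\gamma_m=\theta-\gamma_m$. This proves (1). At the last index $k$ of block $m$ we have $p_k\le(\alpha_m+1/m)k$, which proves (3). ∎

Since $\theta<1/c$, part (1) implies

$$ct_k<\Delta_k<t_k,\qquad t_{k+1}\le(1-c)t_k. \tag{3.9}$$

Put $\varepsilon_k=e^{-1/t_{k+1}}$. This sequence is strictly decreasing.

**Lemma 3.5** There are vectors $\bar F_k=t_ke_1+O(t_{k+1}^\infty)$ in $\mathbb R^2$ with the following property. Define

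$$\bar a_k=(\bar F_{k-1}-\bar F_k)/\Delta_{k-1},\qquad\bar r_k=\bar F_k-\Delta_k\bar a_k.$$

Then, for all $k$ from some index $K$ on, $\bar F_k$ and $\bar a_k$ are linearly independent, $\bar a_k^T\bar r_k>0$, and

$$\bar r_k^T(\bar F_{k+1}-\bar F_k)=0\quad\text{if }k\in E. \tag{3.10}$$

**Proof** Start from $\bar F_j=t_j(1,\varepsilon_j)$. For each $k\in E$, put $\eta=t_{k+1}\varepsilon_{k+1}$ and replace two of these vectors by

$$\bar F_k=(t_k,\eta),\qquad\bar F_{k-1}=\bar F_k+\frac{\Delta_{k-1}}{\Delta_k}(t_k,\eta/2).$$

The first coordinate of $\bar F_{k-1}$ is $t_{k-1}+\Delta_{k-1}t_{k+1}/\Delta_k$. Lemma 3.4(2) therefore gives the stated estimate for every $\bar F_j$, and consequently $\bar a_j=e_1+O(t_j^\infty)$.

For $k\in E$, the slopes of $\bar F_{k-1},\bar F_k,\bar F_{k+1},\bar F_{k-2}$ increase strictly in this order. Unmodified vectors have distinct slopes. So consecutive vectors are never parallel, which proves the independence.

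For $k\in E$ we have $\bar r_k=(0,\eta/2)$ and $\bar F_{k+1}-\bar F_k=-\Delta_ke_1$. This gives (3.10) and $\bar a_k^T\bar r_k=\eta^2/(4\Delta_k)>0$. For $k\notin E$ we have $\bar a_k^T\bar r_k=t_{k+1}+O(t_k^\infty)$, which is positive for large $k$ by Lemma 3.4(2). ∎

The next lemma realizes these data, up to negligible errors, with nonsingular matrices.

**Lemma 3.6** For $k\ge K$ there are vectors $F_k,d_k\in\mathbb R^2$ and nonsingular matrices $B_k$ satisfying (1.2), with $y_k=F_{k+1}-F_k$, such that $d_k$ minimizes $\|F_k+B_kd\|$ on $\|d\|\le\Delta_k$, $\|B_k^{-1}F_k\|>1$, and

$$F_k=t_ke_1+O(t_k^\infty),\quad d_k=-\Delta_ke_1+O(t_k^\infty),\quad B_k=e_1e_1^T+O(t_k^\infty). \tag{3.11}$$

**Proof** Consider sequences generated from a matrix $B_K$ and vectors $F_K,F_{K+1},\dots$ by minimizing with radius $\Delta_k$ and updating by (1.2). Singular matrices are allowed for now. Write $u_k=-d_k/\Delta_k$ and $r_k=F_k+B_kd_k$. Call a sequence *admissible* if, for all $k\ge K$:

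(i) $B_k^T(F_k+B_kd)\ne0$ for $\|d\|\le\Delta_k$, and $F_k+B_kd\ne0$ for $\|d\|\le1$;

(ii) $\|F_k-\bar F_k\|+\|B_k-\bar a_ku_k^T\|+\|u_{k+1}-u_k\|<\varepsilon_k$.

By (i), all minimizers lie on the sphere. They form a convex set, so the minimizer is unique and depends continuously on $(B_k,F_k)$. Hence any finite number of the conditions (i) and (ii) persist under small changes of the data.

Condition (i) also gives $B_k^Tr_k=-\lambda_kd_k$ with $\lambda_k>0$. If $B_k$ is nonsingular, it follows that

$$\frac{\det B_{k+1}}{\det B_k}=\frac{d_k^TB_k^{-1}y_k}{\Delta_k^2}=-\frac{r_k^T(F_{k+1}-F_k)}{\lambda_k\Delta_k^2}. \tag{3.12}$$

Suppose that $B_k=\bar a_ku^T$ for a unit vector $u$, and that $F_j=\bar F_j$ for all $j\ge k$. By Lemma 3.5, condition (i) holds at $k$, $d_k=-\Delta_ku$ and $r_k=\bar r_k$. The update gives $B_{k+1}=\bar a_{k+1}u^T$. The same then holds at every later index, and the left side of (ii) vanishes from $k$ on. We say that the sequence has a *reference tail from $k$*.

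Begin with a reference tail from $K$. We treat the indices $k\in E$, $k\ge K$, in increasing order. After the stage for $k$, the sequence will be admissible, its matrices will be nonsingular up to index $k$, and it will have a reference tail from $k+3$.

Let $k^-$ be the index treated at the preceding stage. Change $F_{k^-+1},\dots,F_k$ successively, by arbitrarily small amounts, so that $r_j^T(F_{j+1}-F_j)\ne0$ for $k^-\le j<k$. This is possible because $r_j$ is nonzero and does not depend on $F_{j+1}$. At the first stage, take $k^-=K$ and first perturb $B_K$ to a nonsingular matrix. By (3.12), all matrices up to $B_k$ are now nonsingular.

Let $F_{k+1}$ be the orthogonal projection of $\bar F_{k+1}$ onto the line

$$\{v:r_k^T(v-F_k)=0\},$$

and keep $F_j=\bar F_j$ for $j\ge k+2$. Before this stage the sequence had a reference tail from $k$. So (3.10) shows that $F_{k+1}\to\bar F_{k+1}$ as the changes tend to zero. For small enough changes, (i) and (ii) therefore remain true at all indices up to $k+2$.

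By (3.12), $B_{k+1}$ is singular. Its row space contains $u=u_{k+1}$ and is thus spanned by $u$. The update adds only multiples of $u^T$ to the rows, so $u_{k+2}=\pm u$, and (ii) forces the plus sign. The rows of $B_{k+3}$ are again multiples of $u^T$. The secant equation $B_{k+3}d_{k+2}=\bar F_{k+3}-\bar F_{k+2}$ now gives $B_{k+3}=\bar a_{k+3}u^T$. Hence there is a reference tail from $k+3$, and the stage is complete.

Each pair $(B_j,F_j)$ changes at only finitely many stages. The limiting sequence is therefore admissible, and all its matrices are nonsingular. Condition (i) gives $\|B_k^{-1}F_k\|>1$.

By (ii) and (3.9), $u_k=u_\infty+O(t_k^\infty)$ for a unit vector $u_\infty$. Choose an orthogonal $Q$ with $Qu_\infty=e_1$, and replace $d_k$ and $B_k$ by $Qd_k$ and $B_kQ^T$. Then (3.11) follows from (ii) and Lemma 3.5. ∎

**Theorem 3.3** Let $n\ge2$, and let $A$ be a nonsingular $n\times n$ matrix whose condition number gives $\theta>1$. For every integer $m\ge1$ and every $\epsilon>0$, there are $F\in C^\infty(\mathbb R^n,\mathbb R^n)$, $x_0$ and $B_0$ with the following properties.

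(1) The map $F(x)-Ax$ has compact support, has $C^m$ norm less than $\epsilon$, and vanishes to infinite order at the origin. The origin is the only zero of $F$.

(2) The run of Algorithm 1 satisfies Assumption 3.1 with $x^*=0$. The matrices $B_k$ converge to a nonzero limit, and $B_k^TF_k=J_k^TF_k$ for every $k$.

(3) For every $k$, $\|B_k^{-1}F_k\|>1$, so the full step is never taken.

(4) $\limsup_k\|x_k\|^{1/k}=c^{\alpha_*}>0$.

**Proof** By invariance, let $A=\mathrm{diag}(1,\kappa,a_3,\dots,a_n)$. Extend the vectors of Lemma 3.6 by zeros, and extend its matrices by the diagonal block $\mathrm{diag}(a_3,\dots,a_n)$. The recursion (1.2) is preserved, and all subproblem solutions lie in the plane of the first two coordinates. Define

$$x_k=-\sum_{j\ge k}d_j,\qquad G_k=\frac{F_kF_k^T(B_k-A)}{\|F_k\|^2}.$$

By (3.9) and (3.11), $x_k=t_ke_1+O(t_k^\infty)$, and both $F_k-Ax_k$ and $G_k$ are $O(t_k^\infty)$.

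Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. For a large index $K'$, put

$$F(x)=Ax+\sum_{k\ge K'}\chi\!\left(\frac{4(x-x_k)}{ct_k}\right)\left[F_k-Ax_k+G_k(x-x_k)\right].$$

By (3.9), the supports are disjoint and avoid the origin. Every fixed derivative of the $k$th term is uniformly $O(t_k^\infty)$. Hence $F$ is smooth and $F(x)-Ax=O(\|x\|^\infty)$, with constants independent of $K'$.

For large $K'$, the perturbation has $C^m$ norm below $\epsilon$, and $\|J(x)-A\|\le1/4$ everywhere. Thus $\|F(x)\|\ge\frac34\|x\|$, and (1) holds. By construction, $F(x_k)=F_k$ and $J(x_k)^TF_k=(A+G_k)^TF_k=B_k^TF_k$.

It remains to check that Algorithm 1 selects the radius $\Delta_k$ at $(x_k,B_k)$ for all $k\ge K'$, when $K'$ is large. Let $d$ be the trial step for a radius $R$ with $\Delta_k/c\le R\le1$. Since $\|B_k^{-1}F_k\|>1$, we have $\|d\|=R$.

If $R\ge3t_k$, then $\|F(x_k+d)\|\ge\frac32t_k+O(t_k^\infty)>\|F_k\|$, and $d$ is rejected.

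Let $R<3t_k$. By (3.9), the step $-t_ke_1$ is feasible, so $F_k+B_kd=O(t_k^\infty)$. The first coordinate of $d$ is therefore $-t_k+O(t_k^\infty)$. Lemma 3.4(1) gives $R\ge t_k/(c(\theta-t_k))$. Using (1.5), we obtain

$$\|F(x_k+d)\|^2=\kappa^2(R^2-t_k^2)+O(t_k^\infty)\ge(1-\rho)t_k^2+\frac{2t_k^3}{\theta}+O(t_k^\infty).$$

The right side of (2.1) is $(1-\rho)t_k^2+O(t_k^\infty)$, so $d$ is again rejected.

For the radius $\Delta_k$, the trial step is $d_k$. Both $F(x_k+d_k)$ and $F_k+B_kd_k$ equal $t_{k+1}e_1+O(t_k^\infty)$. Since $t_{k+1}\le(1-c)t_k$, the test (2.1) is passed.

Started from $(x_{K'},B_{K'})$, the algorithm thus generates the constructed sequence. After renumbering, (2) and (3) follow from Lemma 3.6 and the identity $J_k^TF_k=B_k^TF_k$. Lemma 3.4(3) and Theorem 3.2 give (4). ∎

**Remark** This run satisfies Assumptions 3.1 and 3.2 of [14]. In particular, its model gradients are exact, so the gradient hypothesis of [14] holds for every trial radius. It is therefore a counterexample to Lemma 3.4 and Theorem 3.2 of that paper.

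**Remark** Starting from the exact Jacobian does not restore the guarantee. Add $\chi((x-x_0)/\zeta)(B_0-J(x_0))(x-x_0)$ to $F$, so that the new Jacobian at $x_0$ is $B_0$. For small $\zeta>0$, the trial points of iteration $0$ avoid the modified ball. Any later trial point in that ball has residual norm greater than $\|F_1\|$ and is rejected. So the run is unchanged and (2)–(4) still hold, although the new map is no longer $C^1$ close to $Ax$.

## IV. Numerical values of the rate

The factor $c^{\alpha_*}$ has a closed form on a family of intervals. For a positive fraction $a/b$ in lowest terms, summing geometric series gives

$$H(a/b)=\frac{1}{1-c^a}\sum_{i=0}^{b-1}c^{\lfloor ia/b\rfloor},\qquad\lim_{\alpha\uparrow a/b}H(\alpha)=H(a/b)+\frac{(1-c)c^{a-1}}{1-c^a}.$$

Thus $\alpha_*=a/b$ exactly when $\theta$ lies in the closed interval between these two numbers. Since $H$ is a sum of nonincreasing step functions, all of its decrease occurs in jumps, and these intervals cover $(1,\infty)$ up to a null set. Since $H$ is strictly decreasing, $\alpha_*$ depends continuously on $\theta$. The factor $c^{\alpha_*}$ is therefore continuous, nondecreasing, nonconstant and locally constant almost everywhere in $\theta$. In other words, it is a devil's staircase.

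Table I lists several of its plateaus for the parameters used in [14]. The ranges of $\kappa$ are rounded inward. As $\kappa\to\infty$, $\theta$ increases to $H(1)=2$ and the factor tends to $1/2$.

**TABLE I. Worst-case R-linear factor under Assumption 3.1, for $n\ge2$, $c=1/2$ and $\rho=10^{-4}$**

| $\alpha_*$ | Interval of $\theta$ | Range of $\kappa$ | Factor $c^{\alpha_*}$ |
|---|---|---|---|
| $2$ | $[4/3,\ 5/3]$ | 1 to 1.50 | 0.250 |
| $5/3$ | $[52/31,\ 53/31]$ | 1.55 to 1.64 | 0.315 |
| $3/2$ | $[12/7,\ 13/7]$ | 1.67 to 2.50 | 0.354 |
| $4/3$ | $[28/15,\ 29/15]$ | 2.60 to 3.77 | 0.397 |
| $5/4$ | $[60/31,\ 61/31]$ | 3.85 to 5.49 | 0.420 |

## V. Conclusions

For $n\ge2$ and exactly solved subproblems, Assumption 3.1 guarantees superlinear convergence of the Broyden trust region method with radii $c^p$ if and only if $\kappa^2(c^{-2}-1)\le1-\rho$. Beyond this threshold, the worst R-linear factor is exactly $c^{\alpha_*}$. A bound on $B_k^{-1}$ restores the superlinear rate for all parameters.

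These are worst-case results. We make no claim about generic starting data, analytic maps, or the dogleg steps used in the experiments of [14].
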